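# Sharp lower bounds on the size of adaptive grids for Reinforcement Learning based on a Finite Difference method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Finite Difference Reinforcement Learning algorithm of Munos rests on a scheme that may need $\varepsilon^{-2d}$ cells of a regular grid to reach accuracy $\varepsilon$ in dimension $d\ge2$. Adaptive grids were suggested as a remedy. We determine how much they can save.

We consider Markov chain schemes with exact drift, bounded speed, and bounded jumps whose directions lie in a fixed compact set of rational directions. The nodes may be placed anywhere, with full knowledge of the solution. We exhibit a $C^\infty$ problem for which every such scheme needs order $\varepsilon^{-(2d-1)}$ nodes, even to evaluate one state. When the control does not affect the motion, one state may still cost $\varepsilon^{-(d+1)}$ nodes. For Lipschitz data, uniform accuracy and look-up tables with local jumps, the worst case is $\varepsilon^{-2d}$, as on a regular grid.

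We then show that suitable dyadic grids attain all three exponents, for periodic problems whose discount rate exceeds twice the Lipschitz constant of the dynamics.

## 1 Introduction

This paper studies the number of values that a Finite Difference (FD) method must store in order to solve a deterministic control problem in continuous time and space.

In [Munos, 1997], the value function (VF) is approximated by that of a Markov chain on a regular grid, and a Reinforcement Learning (RL) algorithm that imitates this chain is proved to converge. The conclusion of that paper points to the very large number of cells and suggests adaptive multi-resolution grids, in the spirit of [Moore, 1994]. Many refinement methods have been developed since (see [Grüne, 1997], [Munos and Moore, 2002], [Oberman and Zwiers, 2016], [Golpashin *et al.*, 2026]).

There seems to be much to gain. A Lipschitz VF can be stored to accuracy $\varepsilon$ in $O(\varepsilon^{-d})$ cells. But the error bound for the scheme with step $\delta$ is $O(\sqrt\delta)$ (see [Crandall and Lions, 1984]), which calls for $\varepsilon^{-2d}$ cells. Besides, when only one initial state matters, one may hope to refine along its trajectory and escape the dependence on $d$.

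For the schemes defined in section 2, we show that the worst-case number of nodes has exactly the following order. The upper bounds assume periodic data and a large enough discount rate.

| Data | Accuracy $\varepsilon$ required | Nodes |
|---|---|---|
| Lipschitz or smoother, motion independent of the control | at one state | $\varepsilon^{-(d+1)}$ |
| $C^{1,1}$ or smoother | at one state, or everywhere | $\varepsilon^{-(2d-1)}$ |
| Lipschitz | everywhere, by a table with local jumps | $\varepsilon^{-2d}$ |

The closest earlier results establish that the order $1/2$ is sharp for monotone schemes on regular grids ([Tang and Teng, 1995], [Şabac, 1997]). They leave open what a well-chosen grid can do. Information-based bounds such as those of [Chow and Tsitsiklis, 1989] rely on the problem being unknown to the algorithm, whereas here it is known. We know of no earlier lower bound for these schemes that holds for every placement of the nodes.

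Our main tool counts nodes by a contact-set argument. The idea comes from the parabolic maximum principle of [Krylov, 1976] and [Tso, 1985], which was discretized in [Kuo and Trudinger, 1993]. The version proved here needs no regularity of the node set and allows jumps against the flow.

*Section 2* defines the problems and the schemes. *Section 3* gives the examples and the lower bounds. *Section 4* describes a multi-resolution scheme that attains them. *Appendices A and B* contain the proofs.

## 2 A formalism for FD schemes on adaptive grids

### 2.1 The control problem

Let $d\ge2$. The state space is the torus $\mathbb T=\mathbb R^d/(32\mathbb Z)^d$; domains with a boundary are discussed in remark 3. We write $|\cdot|$ for the Euclidean norm and $B_s$ for the open ball of radius $s$ about the origin.

The control set $U$ is finite. The *state dynamics* $f(x,u)$ and the *reinforcement* $r(x,u)$ are Lipschitz in $x$. For a discount factor $\gamma\in(0,1)$, put $\beta=\ln(1/\gamma)$. The VF is

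$$V(x)=\sup_{u(\cdot)}\int_0^\infty e^{-\beta t}\,r(x(t),u(t))\,dt,\qquad \dot x=f(x,u),\quad x(0)=x .$$

It is the viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation

$$\beta V(x)=\max_{u\in U}\,[DV(x)\cdot f(x,u)+r(x,u)], \tag{1}$$

and it satisfies (1) wherever it is differentiable (see [Fleming and Soner, 1993]).

### 2.2 The schemes

A *scheme* consists of a finite set $\Sigma\subset\mathbb T$ of *nodes* and, for each node $\xi$ and control $u$, finitely many *jumps* $z\in\mathbb R^d\setminus\{0\}$ with *rates* $q_z=q_z(\xi,u)>0$. Each *successor* $\xi+z$ is a node. The *value* of the scheme is the unique solution $W$ of the Dynamic Programming equation

$$\beta W(\xi)=\max_{u\in U}\,[L_uW(\xi)+r(\xi,u)],\qquad L_uW(\xi)=\sum_z q_z\,[W(\xi+z)-W(\xi)]. \tag{2}$$

Fix $K\ge1$ and a compact set $D$ of unit vectors, each proportional to a vector with rational coordinates. The scheme is **admissible** if, for all $\xi$ and $u$:

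- **(S1)** the drift is exact: $\sum_z q_z\,z=f(\xi,u)$;
- **(S2)** the speed and the jumps are bounded: $\sum_zq_z|z|\le K$ and $|z|\le1$;
- **(S3)** every direction $z/|z|$ belongs to $D$.

The nodes and the rates may depend on $f$, $r$, $V$ and $\varepsilon$ in any way. Only $K$ and $D$ stay fixed as $\varepsilon\to0$.

An admissible scheme is a **local table** if $\mathbb T$ is partitioned into axis-parallel boxes $X_\xi$, one for each node, such that $\xi\in\bar X_\xi$ and every jump from $\xi$ has length at most $K\operatorname{diam}X_\xi$. Its *error* is

$$\max_\xi\ \sup_{x\in X_\xi}|W(\xi)-V(x)|.$$

**Remark 1** *The scheme of [Munos, 1997] jumps by $\pm\delta e_j$ at rate $f_j^\pm/\delta$, and is a local table. It stays admissible if the step depends arbitrarily on the node, the axis and the control, up to the bound 1. Condition (S3) also allows all jumps whose coordinates have the form $k2^l$, with integers $|k|\le k_0$ and $l$ chosen separately for each coordinate. Indeed these numbers form a closed set invariant under doubling and halving, so the directions form a compact set. This includes bounded stencils on graded dyadic trees, and it puts no bound on aspect ratios.*

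## 3 Numerical diffusion forces a large number of nodes

Choose a unit vector $v$ whose coordinates are linearly independent over $\mathbb Q$. Choose a unit vector $n\perp v$ with the same property. This is possible because no nonzero rational vector is parallel to $v$, so each rational hyperplane meets $v^\perp$ in a proper subspace. Complete $v_1=v$ to an orthonormal basis $v_1,\dots,v_{d-1}$ of $n^\perp$.

Let $\chi_0,\chi_1:\mathbb T\to[0,1]$ be $C^\infty$ functions. We take $\chi_0=1$ on $B_{11}$, $\chi_0=0$ outside $B_{12}$ and $|D\chi_0|\le2$. We take $\chi_1=1$ on $B_{12}$ and $\chi_1=0$ outside $B_{13}$.

In this section and in appendix A, the positive constants $c,C,\Lambda,\varepsilon_0$ depend only on $d,\beta,K,D$ and on the vectors just chosen.

**A smooth problem.** For $1\le m\le d-1$, problem $P_m$ has the controls $u=(i,\sigma)\in\{1,\dots,m\}\times\{-1,1\}$ and the data

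$$f(x,u)=\chi_0(x)\,v_i,\qquad r(x,u)=\sigma\,\chi_1(x)\;n\cdot x .$$

Trajectories starting in $B_{12}$ stay there and conserve $n\cdot x$. Hence $V(x)=|n\cdot x|/\beta$ on $B_{12}$, and $V(0)=0$. The Markov chain cannot remain on the hyperplane $n^\perp$, and it is rewarded for leaving it on either side.

**Theorem 1 (Smooth data, one state)** *Let $\beta>0$ and $\varepsilon\le\varepsilon_0$. If an admissible scheme for $P_m$ has a node $\xi_0\in B_{1/2}$ with $W(\xi_0)\le\varepsilon$, then*

$$|\Sigma|\ \ge\ c\,\varepsilon^{-(d+m)} .$$

The hypothesis holds whenever a convex combination of the values at nodes of $B_{1/2}$ approximates $V(0)$ within $\varepsilon$. For $m=d-1$ the exponent is $2d-1$. For $m=1$ the motion does not depend on the control, and the exponent is $d+1$.

**A Lipschitz problem.** For a nonempty closed set $A\subset[0,\frac12]$, problem $P_A$ has a single control and the data

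$$f(x)=\chi_0(x)\,v,\qquad r(x)=\chi_1(x)\operatorname{dist}(n\cdot x,A).$$

Their Lipschitz norms are bounded independently of $A$, and $V=\operatorname{dist}(n\cdot x,A)/\beta$ on $B_{12}$. Let $\nu_A(s)$ be the number of points of $A$ at distance at least $s$ from the rest of $A$.

**Theorem 2 (Lipschitz data)** *Let $\beta>0$ and $\varepsilon\le\varepsilon_0$. Every local table for $P_A$ with error at most $\varepsilon$ satisfies*

$$|\Sigma|\ \ge\ c\,\nu_A(\Lambda\varepsilon)\,\varepsilon^{-(2d-1)} .$$

*In particular, for each such $\varepsilon$ some $A$ requires $c\,\varepsilon^{-2d}$ cells. Moreover, one fixed $A$ requires $c\,\varepsilon^{-2d}/\ln^2(1/\varepsilon)$ cells for all small $\varepsilon$.*

**Remark 2** *The proof of theorem 1 finds $c\varepsilon^{-(d+1)}$ nodes in a tube of radius $C\varepsilon$ and bounded length. A regular grid of step $\delta\le1$ has at most $C(\varepsilon+\delta)^{d-1}\delta^{-d}$ nodes there. It must therefore have $\delta\le C\varepsilon^2$, and so $c\varepsilon^{-2d}$ nodes in all, even for the smooth problem $P_m$.*

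**Remark 3** *The proofs use (2) only in $B_{11}$, together with $W\ge0$. So they also apply to exit-time problems. Take the domain $B_{15}$, with zero boundary reinforcement and with the boundary nodes outside $B_{11}$. Add to $f$ a smooth field that vanishes on $B_{13}$ and points strictly outward on the boundary. The hypotheses of section 2 of [Munos, 1997] then hold.*

**Remark 4** *Equation (3) of [Munos, 1997] discounts each jump by $\gamma^\tau$, where $\tau=1/\sum_z q_z$. The lower bounds hold for this form too. In $B_{11}$, (S1) and (S2) give $\tau\le1$, so that equation implies $L_uW+r\le(e^\beta-1)W$ whenever $r\ge0$. The proofs need only an inequality of this type.*

## 4 A multi-resolution scheme

Let $\eta=1/(10d)$, and let $H:\mathbb T\to(0,1/(5d)]$ be an $\eta$-Lipschitz function, the *desired cell size*. The cells are the maximal dyadic cubes $X$ whose side $\ell$ is at most $\min_{\bar X}H$. The nodes are their centers.

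From the center $\xi$ of a cell of side $\ell$, we allow jumps to the centers of the cells containing the $2d$ points $\xi\pm3d\ell e_j$. We show in section B.1 that the convex hull of these jumps contains the closed ball of radius $\ell$. We may thus choose rates that satisfy (S1) and have sum $|f(\xi,u)|/\ell$. The result is a local table.

**Theorem 3 (The exponents are attained)** *Suppose that $f$, $r$ and their Lipschitz constants in $x$ are bounded by $M$. Suppose also that $\beta>2L_f$, where $L_f$ is the Lipschitz constant of $f$. For all small $\varepsilon$, one can choose $H$ so as to obtain:*

*(a) error at most $\varepsilon$ with $C\varepsilon^{-2d}$ cells;*

*(b) error at most $\varepsilon$ with $C\varepsilon^{-(2d-1)}$ cells, if $D_xf$ and $D_xr$ are $M$-Lipschitz;*

*(c) error at most $\varepsilon$ at a given state $x_0$ with $C\varepsilon^{-(d+1)}$ cells, if $f$ does not depend on $u$.*

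*Here $C$ depends only on $d,M,L_f,\beta$. The tables have $K=5d\max(1,M)$ and a finite set $D$ that depends only on $d$.*

Part (a) is the classical estimate on a regular grid, included for comparison. The examples of section 3 satisfy $\beta>2L_f$ as soon as $\beta>4$, and a change of time unit gives examples for any other $\beta$. So the three exponents are exact.

**Remark 5** *Theorem 3 asserts that the grids exist. The grid in (b) is built from $V$, and the grid in (c) from the trajectory of $x_0$. We do not give a procedure for learning them.*

## 5 Conclusion

For admissible schemes under the hypotheses of theorem 3, the best grid saves one factor $1/\varepsilon$ out of $\varepsilon^{-2d}$ in the worst smooth case. For local tables it saves only a constant factor in the worst Lipschitz case. An RL algorithm that stores and visits every cell of such a scheme pays at least these costs, whatever its refinement rule. The obstacle is numerical diffusion: near the origin, the VF of $P_m$ has only two linear pieces.

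Some restriction like (S3) is necessary. A chain allowed to jump along the vectors $v_i$ computes $V(0)$ exactly for $P_m$ with a bounded number of nodes. Larger savings must therefore come from changing the transitions. Our bounds do not cover stencils aligned with the flow, stencils of growing width, non-monotone schemes, or rules without exact drift such as parti-game.

## A Appendix: proof of theorems 1 and 2

### A.1 Idea of the proof

If the value at one node is at most $\varepsilon$, the chain started there must stay within $O(\varepsilon)$ of the hyperplane. Since no jump is parallel to the hyperplane, the chain then stays within $O(\varepsilon)$ of the true trajectory (*section A.2*). This is possible only if the tube around that trajectory contains $c\varepsilon^{-(d+1)}$ nodes (*section A.3*). It remains to find many disjoint tubes (*sections A.4 and A.5*).

We begin with the only consequence of (S3) that we use.

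**Lemma 1** *There is $\kappa\in(0,1]$ such that every jump satisfies $|n\cdot z|\ge\kappa|z|$, and every family of rates satisfying (S2), (S3) and $\sum q_zz=v$ satisfies*

$$\sum_zq_z\,|p\cdot z|\ge\kappa|p|\qquad\text{for all }p\in\mathbb R^d. \tag{3}$$

*Proof.* The function $e\mapsto|n\cdot e|$ has no zero on the compact set $D$. This gives the first claim.

To a family of rates, associate the measure on $D$ that puts mass $q_z|z|$ at $z/|z|$. Its total mass is at most $K$ and its first moment is $v$. If (3) failed for every $\kappa$, weak compactness would give a measure $\mu$ on $D$ and a unit vector $p$ with $\int e\,d\mu=v$ and $\int|p\cdot e|\,d\mu=0$. Then $v$ would lie in the span of $D\cap p^\perp$, a proper subspace spanned by rational vectors. This contradicts the choice of $v$. ∎

**Setting for sections A.2 and A.3.** Fix $y_0\in[0,\frac12]$ and put $y(x)=n\cdot x-y_0$. For a small $\varepsilon>0$, let

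$$\rho=10e^\beta\varepsilon,\qquad \rho'=61\rho/\kappa^2,\qquad S=\{\xi\in\Sigma\cap B_4:\ |y(\xi)|<\rho\}.$$

Suppose that for each $i\le m$ we have rates on $S$ that satisfy (S2) and (S3) and have drift $v_i$. Let $L_i$ be their generator. Let $S^+\subset B_5$ consist of $S$ and its successors. We assume that there are a function $F$ on $S^+$ and a node $\xi_0\in S\cap B_2$ such that

$$F\ge|y|\ \text{ on }S^+,\qquad L_iF\le\beta F\ \text{ on }S\ \ (i\le m),\qquad F(\xi_0)\le\varepsilon. \tag{4}$$

We measure the numerical diffusion at a node, for the rates in use, by

$$a=\sum_zq_z\min(|z|^2,\rho|z|).$$

### A.2 Confinement of the chain

Let $i(s)\in\{1,\dots,m\}$ be piecewise constant on $[0,1]$, and put $x(s)=\xi_0+\int_0^sv_{i(s')}\,ds'$. Let $X_s$ be the continuous-time chain started at $\xi_0$ with generator $L_{i(s)}$. Let $\theta$ be the first time at which $s=1$, or $X_s\notin S$, or $|X_s-x(s)|\ge\rho'$.

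**Lemma 2** *Assume (4), with $\varepsilon$ small. Then*

$$\mathbb P(\theta=1)\ge\frac45,\qquad \mathbb E\int_0^\theta a\,ds\le\frac{3\rho^2}{\kappa^2}. \tag{5}$$

*Moreover, some node $\xi'\in S$ satisfies $|\xi'-x(1)|<\rho'$ and $F(\xi')\le2e^\beta\varepsilon$.*

*Proof.* Up to time $\theta$, the process $e^{-\beta s}F(X_s)$ is a nonnegative supermartingale. Hence

$$\mathbb E|y(X_\theta)|\le\mathbb EF(X_\theta)\le e^\beta\varepsilon=\rho/10. \tag{6}$$

Let $\Psi(y)=\sqrt{\rho^2+y^2}-\rho$. This function is convex, $0\le\Psi(y)\le|y|$, and $\Psi''\ge1/(12\rho)$ on $[-2\rho,2\rho]$. So for $|y|<\rho$ and every real $h$,

$$\Psi(y+h)-\Psi(y)-\Psi'(y)h\ \ge\ \frac{\min(h^2,\rho|h|)}{24\rho}.$$

Since $\sum q_z\,n\cdot z=0$, lemma 1 gives $L_i(\Psi\circ y)\ge\kappa^2a/(24\rho)$ on $S$. Dynkin's formula and (6) now yield the second inequality of (5).

Next put $Z_s=X_s-x(s)$. The function $Z\mapsto\Psi(|Z|)$ is 1-Lipschitz and its Hessian is bounded by $1/\rho$. Its first-order Taylor remainder for an increment $z$ is thus at most $(2/\rho)\min(|z|^2,\rho|z|)$. The drift of $Z_s$ is zero, so

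$$\mathbb E\Psi(|Z_\theta|)\le\frac2\rho\,\mathbb E\int_0^\theta a\,ds\le\frac{6\rho}{\kappa^2}.$$

As $\Psi(\rho')\ge60\rho/\kappa^2$, we get $\mathbb P(|Z_\theta|\ge\rho')\le1/10$. By (6), we also have $\mathbb P(|y(X_\theta)|\ge\rho)\le1/10$.

With probability at least $4/5$, neither event occurs. In that case $|X_\theta|<3+\rho'<4$, so $X_\theta\in S$ and $\theta=1$. By (6), at least one such outcome has $F(X_1)\le2e^\beta\varepsilon$. ∎

### A.3 Counting the nodes in a tube

Let $\pi$ be the orthogonal projection onto $v^\perp$, and define the tube

$$T=\{\xi\in S:\ |\pi(\xi-\xi_0)|<\rho'\}.$$

**Lemma 3** *Assume (4), with $\varepsilon$ small. Then $|T|\ge c\,\varepsilon^{-(d+1)}$.*

*Proof.* We use only the generator $L=L_1$. Put $t(\xi)=v\cdot(\xi-\xi_0)$, so that $Lt=1$. Put $\Delta=10\rho^2/\kappa^2$, and take $\varepsilon$ so small that

$$8K\Delta\le\kappa\rho. \tag{7}$$

**An auxiliary function.** For $\xi\in T$, let

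$$w(\xi)=\sup_\vartheta\ \mathbb E_\xi\int_0^\vartheta\Big(1-\frac{a(X_s)}\Delta\Big)ds,$$

where $\vartheta$ ranges over the stopping times not exceeding the exit time from $T$. Set $w=0$ outside $T$. The exit time has finite mean, because $Lt=1$ and $t$ is bounded on $S^+$. So $w$ is finite and nonnegative. The optimality equation of this finite stopping problem gives

$$Lw=-1+a/\Delta\qquad\text{wherever }w>0. \tag{8}$$

The time $\theta$ of lemma 2, with $i(s)\equiv1$, is an allowed stopping time. Hence (5) gives $w(\xi_0)\ge\frac45-\frac3{10}=\frac12$.

**Contact sets.** Let $P(\xi)$ be the nearest point to $\pi(\xi-\xi_0)$ in the closed ball of radius $2\rho'$ of $v^\perp$. For $s\ge0$ and $p\in v^\perp$ with $|p|\le1/(16\rho')$, define on $S^+$

$$G_{p,s}(\xi)=w(\xi)-p\cdot P(\xi)-2\,(s-t(\xi))^+ .$$

Let $\Gamma_\xi$ be the Borel set of those pairs $(p,s)$ for which

$$G_{p,s}(\xi)=\max_{S^+}G_{p,s}\ge\tfrac14\qquad\text{and}\qquad t(\xi)<s .$$

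Since $|p\cdot P|\le1/8$, a node with $\Gamma_\xi\neq\emptyset$ has $w(\xi)>0$. It therefore lies in $T$ and satisfies (8).

Fix $p$. The function $s\mapsto\max G_{p,s}$ is continuous and piecewise affine, with slopes $0$ and $-2$. It is at least $1/2$ at $s=0$ and tends to $-\infty$. So there is a set of $s$ of measure $1/8$ on which it has slope $-2$ and values in $[\frac14,\frac12]$. For all but finitely many of these $s$, a maximizer has $t(\xi)<s$. Integrating over $p$, we obtain

$$\sum_{\xi\in T}\operatorname{vol}(\Gamma_\xi)\ \ge\ c\,\rho^{-(d-1)}. \tag{9}$$

We now show that each $\Gamma_\xi$ has volume at most $C\Delta$.

**The inequality at a contact node.** Let $(p,s)\in\Gamma_\xi$ and $g=s-t(\xi)>0$. For $|z|\le\rho$ we have $P(\xi+z)-P(\xi)=\pi z$. For longer jumps the two sides differ by at most $2|z|$, and

$$\sum_{|z|>\rho}q_z|z|\le a/\rho. \tag{10}$$

As $\sum q_z\,\pi z=0$, it follows that

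$$|L(p\cdot P)|\le 2|p|\,a/\rho\le a/(2\Delta).$$

Also, from $(s-t)^+=(s-t)+(t-s)^+$, we have at $\xi$

$$L(s-t)^+=-1+b,\qquad\text{where}\quad b=\sum_zq_z\,(v\cdot z-g)^+\le K .$$

Since $\xi$ maximizes $G_{p,s}$, these relations and (8) give

$$0\ \ge\ LG_{p,s}(\xi)\ \ge\ 1+\frac a{2\Delta}-2b. \tag{11}$$

In particular $a\le4K\Delta$. Every increment of $G_{p,s}$ from $\xi$ is nonpositive, so (11) also gives

$$\sum_zq_z\,|G_{p,s}(\xi+z)-G_{p,s}(\xi)|\le2K. \tag{12}$$

**Extent of $\Gamma_\xi$ in $s$.** We bound $(v\cdot z-g)^+$ by $|z|^2/(4g)$ if $|z|\le\rho$, and by $|z|$ otherwise. Thus

$$b\le a\max\Big(\frac1{4g},\frac1\rho\Big).$$

By (11), $b>a/(4\Delta)$. By (7), $1/\rho<1/(4\Delta)$. Hence $g<\Delta$, that is, $t(\xi)<s<t(\xi)+\Delta$.

**Extent of $\Gamma_\xi$ in $p$.** Let $(p,s)$ and $(p',s)$ both belong to $\Gamma_\xi$. The difference $G_{p',s}-G_{p,s}$ equals $(p-p')\cdot P$. Applying (12) to both functions, and then (3), (10) and (7), we get

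$$4K\ \ge\sum_{|z|\le\rho}q_z\,|(p-p')\cdot z|\ \ge\ \Big(\kappa-\frac a\rho\Big)|p-p'|\ \ge\ \frac\kappa2\,|p-p'| .$$

So every section of $\Gamma_\xi$ at fixed $s$ has diameter at most $8K/\kappa$.

The two extents give $\operatorname{vol}(\Gamma_\xi)\le C\Delta\le C\rho^2$. With (9), we conclude that $|T|\ge c\rho^{-(d+1)}$. ∎

### A.4 Proof of theorem 1

Take $y_0=0$. At a node where $W$ is minimal, (2) gives $\beta W\ge\max_ur\ge0$. So $W\ge0$ everywhere.

At each node of $B_{11}$, let $L_i$ be the generator of the control $(i,\sigma)$, with $\sigma$ chosen so that $\sigma y=|y|$. Then

$$L_iW+|y|\le\beta W\qquad\text{on }\Sigma\cap B_{11}. \tag{13}$$

To apply the lemmas, we first prove that $W\ge c|y|$ on $\Sigma\cap B_5$.

We use the following comparison principle, with $L=L_1$. Suppose that $L\psi+|y|\ge\beta\psi$ on a set $\Omega\subset\Sigma\cap B_{11}$, and that $\psi\le W$ at the successors of $\Omega$ lying outside $\Omega$. Then $\psi\le W$ on $\Omega$. Indeed, at a positive maximum of $\psi-W$ we would have $0\ge L(\psi-W)\ge\beta(\psi-W)>0$.

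**A quadratic lower bound.** Let $\xi^*\in\Sigma\cap B_7$ with $h=|y(\xi^*)|>0$. Let $\Omega$ be the set of nodes at distance less than $h/2$ from $\xi^*$, and put

$$\psi(x)=c_1h\,\big(h/2-|x-\xi^*|\big).$$

Outside $\Omega$ we have $\psi\le0\le W$. On $\Omega$ we have $|y|\ge h/2$, $L\psi\ge-c_1Kh$ and $\psi\le4c_1h$. Comparison applies for $c_1=1/(2K+8\beta)$, and shows that

$$W\ge c_1y^2/2\qquad\text{on }\Sigma\cap B_7. \tag{14}$$

**A linear lower bound.** Let $\chi(x)=\min(1,(6-|x|)^+)$ and $\psi_0=|y|\chi+y^2/\kappa$. Consider a node of $B_6$ with $y\ge0$; the other case is symmetric. We have $|y|\chi\ge y\chi$, with equality at this node. Since $Ly=0$ and $\chi$ is 1-Lipschitz,

$$L(|y|\chi)\ \ge\ -K|y|-\sum_zq_z|n\cdot z||z|\ \ge\ -K|y|-\frac1\kappa\sum_zq_z(n\cdot z)^2 .$$

The last sum equals $L(y^2)$, so $L\psi_0\ge-K|y|$. Also $\psi_0\le(1+6/\kappa)|y|$ on $B_6$, and $\psi_0=y^2/\kappa$ on $B_7\setminus B_6$. In view of (14), comparison applies to $c_2\psi_0$ on $\Omega=\Sigma\cap B_6$, for a small constant $c_2$. Hence $W\ge c_2|y|$ on $\Sigma\cap B_5$.

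**Disjoint tubes.** By this bound and (13), the function $F=W/c_2$ satisfies (4) with $\varepsilon_1=\varepsilon/c_2$ in place of $\varepsilon$. Consider any point

$$x'=\xi_0+\sum_{i\le m}s_iv_i,\qquad s_i\ge0,\quad\sum s_i=1 .$$

Lemma 2 gives a node $\xi'\in B_2$, within $C\varepsilon$ of $x'$, such that $F(\xi')\le\varepsilon_2=2e^\beta\varepsilon_1$. Then (4) holds with $\xi'$ and $\varepsilon_2$ in place of $\xi_0$ and $\varepsilon$. By lemma 3, at least $c\varepsilon^{-(d+1)}$ nodes $\xi\in B_4$ satisfy $|\pi(\xi-x')|\le C\varepsilon$.

The points $\pi x'$ fill a simplex of dimension $m-1$ and of fixed size. We can choose $c\varepsilon^{-(m-1)}$ of them at mutual distances greater than $2C\varepsilon$. The corresponding sets of nodes are disjoint, so $|\Sigma|\ge c\varepsilon^{-(d+m)}$. ∎

### A.5 Proof of theorem 2

Put $\varepsilon_1=2\beta\varepsilon$, $\rho=10e^\beta\varepsilon_1$ and $h=8\beta\varepsilon/\min_j|n_j|$. Define the constant $\Lambda$ by

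$$\Lambda\varepsilon/2=\rho+2K\sqrt d\,h .$$

Let $y_0\in A$ be at distance at least $\Lambda\varepsilon$ from the rest of $A$, and let $y=n\cdot x-y_0$. Then $V=|y|/\beta$ on the slab $\{x\in B_{12}:|y|\le\Lambda\varepsilon/2\}$.

**The cells near $\{y=0\}$ are small.** Suppose that the closure of a cell contains a point $x\in B_4$ with $|y(x)|<\rho$. If one of its sides were longer than $2h$, this closure would contain an axis-parallel segment of length $h$ starting at $x$. The segment lies in the slab, and $y$ varies along it by at least $8\beta\varepsilon$. So $V$ varies along it by at least $4\varepsilon$. This is impossible, since $V$ varies by at most $2\varepsilon$ on a cell. The cell therefore has diameter at most $2\sqrt d\,h$.

**Verification of (4).** The table is local, so all successors of $S$ lie in the slab. Put $F=\beta(W+\varepsilon)$. Then $F\ge\beta V=|y|$ at the nodes of the slab. Since $r\ge0$, (2) gives $LF\le\beta F$ on $S$.

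For any $x\in B_1$ with $y(x)=0$, the node $\xi_0$ of the cell containing $x$ is within $2\sqrt d\,h$ of $x$ and has $W(\xi_0)\le\varepsilon$. Thus $|y(\xi_0)|\le F(\xi_0)\le\varepsilon_1$, and (4) holds with $m=1$ and with $\varepsilon_1$ in place of $\varepsilon$.

**Counting.** By lemma 3, at least $c\varepsilon^{-(d+1)}$ nodes of $S$ satisfy $|\pi(\xi-x)|\le C\varepsilon$. As $x$ varies, $\pi x$ fills a ball of dimension $d-2$ and radius at least $1/2$. Taking disjoint tubes as before gives $|S|\ge c\varepsilon^{-(2d-1)}$. The sets $S$ belonging to different points $y_0$ are disjoint, which proves the main inequality.

For $A=\Lambda\varepsilon\mathbb Z\cap[0,\frac12]$, we have $\nu_A(\Lambda\varepsilon)\ge c/\varepsilon$. For the fixed set

$$A=\{0\}\cup\bigcup_{k\ge2}\Big(2^{-k}\mathbb Z\cap\Big[\frac1{k+1},\frac1k\Big]\Big),$$

choose $k$ with $\Lambda\varepsilon\le2^{-k}<2\Lambda\varepsilon$. Then, for small $\varepsilon$,

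$$\nu_A(\Lambda\varepsilon)\ \ge\ \frac{2^k}{k(k+1)}-3\ \ge\ \frac{c}{\varepsilon\ln^2(1/\varepsilon)} .\qquad ∎$$

## B Appendix: proof of theorem 3

Constants now depend only on $d,M,L_f,\beta$. It suffices to obtain error $C\varepsilon$, since $\varepsilon$ can then be rescaled. Functions on $\mathbb T$ are viewed as periodic functions on $\mathbb R^d$.

### B.1 Properties of the grid

Let $X$ be a cell of side $\ell$. Its closed parent contains a point where $H<2\ell$. Since $H$ is $\eta$-Lipschitz, $\ell\le H\le4\ell$ on $\bar X$. Consequently

$$|\Sigma|\le4^d\int_{\mathbb T}H^{-d}\,dx. \tag{15}$$

At the points $\xi\pm3d\ell e_j$ we have $0.7\ell\le H\le4.3\ell$. The cells containing them thus have sides between $\ell/4$ and $4\ell$. So each of the $2d$ jumps differs from the corresponding vector $\pm3d\ell e_j$ by at most $2\ell$ in every coordinate. For every $p$,

$$\max_z\ p\cdot z\ \ge\ 3d\ell\|p\|_\infty-2\ell\|p\|_1\ \ge\ \ell|p| .$$

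This proves that the convex hull of the jumps contains the closed ball of radius $\ell$.

The jumps satisfy $|z|\le5d\ell\le1$, and their coordinates are integer multiples of $\ell/8$. Their directions therefore lie in a finite set of rational directions that depends only on $d$. Finally,

$$\sum_zq_z|z|\le5dM,\qquad\sum_zq_z|z|^2\le C\ell. \tag{16}$$

So the scheme is a local table.

### B.2 An upper estimate of $W$

We use the usual mollification argument for convex HJB equations (see [Barles and Jakobsen, 2002], who follow Krylov).

As $\beta>L_f$, the VF is Lipschitz. Let $V_\varepsilon$ be its convolution with a standard mollifier supported in $B_\varepsilon$. Then $|V_\varepsilon-V|\le C\varepsilon$ and $|D^2V_\varepsilon|\le C/\varepsilon$. Equation (1) holds almost everywhere and the data are Lipschitz, so

$$DV_\varepsilon\cdot f(\cdot,u)+r(\cdot,u)\le\beta V_\varepsilon+C\varepsilon\qquad\text{for all }u.$$

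Suppose that every node $\xi$, with cell side $\ell$, satisfies

$$\ell\sup_{|x-\xi|\le5d\ell}|D^2V_\varepsilon(x)|\le C\varepsilon. \tag{17}$$

At a node maximizing $W-V_\varepsilon$, Taylor's formula with (S1), (16) and (17) gives

$$L_uW\le L_uV_\varepsilon\le DV_\varepsilon\cdot f+C\varepsilon .$$

By (2), $\beta W\le\beta V_\varepsilon+C\varepsilon$ at that node. Hence (17) implies $W\le V+C\varepsilon$ on $\Sigma$.

### B.3 Lipschitz data

Take $H=\varepsilon^2$. Then (15) gives $C\varepsilon^{-2d}$ cells, and (17) holds.

For the lower estimate we double the variables, as in [Crandall and Lions, 1984]. Let $(x,\xi)$ maximize $V(x)-W(\xi)-|x-\xi|^2/(2\varepsilon)$, and put $p=(x-\xi)/\varepsilon$. Since $V$ is Lipschitz, $|p|\le C$. The viscosity inequality gives

$$\beta V(x)\le\max_u\,[p\cdot f(x,u)+r(x,u)].$$

Maximality in $\xi$ gives $W(\xi+z)-W(\xi)\ge p\cdot z-|z|^2/(2\varepsilon)$. By (2) and (16), $\beta W(\xi)\ge\beta V(x)-C\varepsilon$. So $V-W\le C\varepsilon$ at all nodes.

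The cells have diameter at most $C\varepsilon$ and $V$ is Lipschitz, so the error of the table is at most $C\varepsilon$. This proves (a).

### B.4 Smooth data

For a fixed control function, the derivative of the flow at time $t$ is bounded by $e^{L_ft}$ and has Lipschitz constant at most $Mte^{2L_ft}$. As $\beta>2L_f$, the discounted reinforcement is $C^{1,1}$ in the initial state, uniformly in the control. Taking the supremum shows that $V+C_0|x|^2/2$ is convex for some constant $C_0$.

Hence $D^2V+C_0I$ is a nonnegative matrix-valued measure. Its trace has total mass $dC_0\operatorname{vol}(\mathbb T)$, so $|D^2V|(\mathbb T)\le C$.

**The grid.** Put $g=1+|D^2V_\varepsilon|$ and

$$H(x)=\inf_{x'}\Big[\frac{\varepsilon}{g(x')}+\eta\,|x-x'|\Big].$$

This function is positive, $\eta$-Lipschitz and at most $\varepsilon$. If $|x-\xi|\le5d\ell$, then

$$\varepsilon/g(x)\ \ge\ H(x)\ \ge\ H(\xi)-\ell/2\ \ge\ \ell/2 .$$

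So (17) holds, and $W\le V+C\varepsilon$ on $\Sigma$.

**The number of cells.** Let $g^*(x)=\sup_{|x'-x|\le\varepsilon}g(x')$. Separating the cases $|x-x'|\le\varepsilon$ and $|x-x'|>\varepsilon$ in the definition of $H$ gives $H\ge\eta\varepsilon/g^*$. We also have

$$g^*\le C/\varepsilon,\qquad g^*(x)\le1+C\varepsilon^{-d}\,|D^2V|(x+B_{2\varepsilon}).$$

The second inequality implies $\int_{\mathbb T} g^*\le C$. By (15),

$$|\Sigma|\ \le\ C\varepsilon^{-d}\,(\sup g^*)^{d-1}\int_{\mathbb T} g^*\ \le\ C\varepsilon^{-(2d-1)} .$$

**The lower estimate.** Let the node $\xi$ maximize $V-W$. Let $p$ be a limit of gradients of $V$ at points of differentiability tending to $\xi$. Passing to the limit in (1) and in the convexity inequality gives

$$\beta V(\xi)=\max_u\,[p\cdot f(\xi,u)+r(\xi,u)],\qquad V(\xi+z)-V(\xi)\ge p\cdot z-C_0|z|^2/2 .$$

By (16), $L_uW\ge L_uV\ge p\cdot f-C\varepsilon$ at $\xi$. So $\beta W(\xi)\ge\beta V(\xi)-C\varepsilon$, and $V-W\le C\varepsilon$ at all nodes. Since the cells have side at most $\varepsilon$, this proves (b).

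### B.5 One state, motion independent of the control

Let $x(t)$ be the trajectory of $x_0$, and use the same rates for all controls. With distances taken on the torus, put

$$H(x)=\lambda\,\inf_{t\ge0}\big[\varepsilon^2e^{\beta t}+\operatorname{dist}(x,x(t))^2\big].$$

For a small constant $\lambda$, this function is $\eta$-Lipschitz and at most $1/(5d)$.

**The number of cells.** For each integer $k\ge0$ and each $s>0$, the points within distance $s$ of the arc $x([k,k+1])$ have volume at most $Cs^{d-1}$. Put $\varepsilon_k=\varepsilon e^{\beta k/2}$. Splitting the integral (15) according to $k$ and to dyadic ranges of the distance, we get

$$|\Sigma|\le C\sum_{k\ge0}\sum_{j\ge0}(2^j\varepsilon_k)^{d-1-2d}\le C\varepsilon^{-(d+1)} .$$

**The error.** Start the chain $X_t$ at the node $\xi_0$ of the cell containing $x_0$, and lift it to $\mathbb R^d$. Let $e(t)=\mathbb E|X_t-x(t)|^2$, so that $e(0)\le C\varepsilon^2$. By (S1) and (16),

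$$e'(t)\ \le\ 2L_f\,e(t)+C\,\mathbb EH(X_t)\ \le\ (2L_f+C\lambda)\,e(t)+C\lambda\,\varepsilon^2e^{\beta t},$$

where $C$ does not depend on $\lambda$. Choose $\lambda$ so that $2L_f+C\lambda\le\beta$. Then $e(t)\le C\varepsilon^2(1+t)e^{\beta t}$.

The values $W(\xi_0)$ and $V(x_0)$ are the expected discounted integrals of the $M$-Lipschitz function $\max_ur(\cdot,u)$ along $X_t$ and $x(t)$ respectively. Therefore

$$|W(\xi_0)-V(x_0)|\le M\int_0^\infty e^{-\beta t}\sqrt{e(t)}\,dt\le C\varepsilon .$$

This proves (c). ∎
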